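# When Invariance and Body-Order Stop Adding: Minimax Rates on $\mathrm{SO}(3)^n$ beyond the Haar Design

Claude

*Autonomous unpublished manuscript*

## Abstract

For $H^s$ regression on $\mathrm{SO}(3)^n$ with Haar-distributed inputs, Li and Li showed that invariance lowers the effective dimension of a $K$-body model from $3K$ to $3(K-1)$. We determine how much of this gain survives when the design density is only bounded above and each prior is required to hold only almost surely under the design. Targets are bounded and $2\le K<n$.

For known designs, the worst-case effective dimension is
$$\max\Big\{3(K-1),\ 3K-\frac{9K}{2s+3}\Big\}.$$
The additive law therefore fails exactly when $s>3(K-1)/2$, and the guaranteed gain from invariance tends to zero as $s$ grows. Our upper and lower bounds match up to constants in this range, and up to logarithms outside it. The worst exponent already occurs for the uniform law on a connected open set of Haar measure arbitrarily close to one.

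If the design is unknown and $n\ge K+1+4s/3$, the worst-case dimension is $3K$, so invariance gains nothing. For $s>3(n-1)/2$ we prove two positive results: not knowing the design leaves the worst-case rate unchanged, and known product designs retain the Haar rate.

## 1 Introduction

A function of $n$ orientations is often assumed to be independent of the reference frame, and also to be a sum of interactions among at most $K$ bodies. Li and Li [1] computed the minimax rate for each combination of these priors under Haar sampling. Starting from $3n$, invariance removes $3$ effective dimensions and body-order removes $3(n-K)$. Together they remove the sum.

Orientations in real datasets are often far from uniform [2], and a regression function is identified only where the design puts mass. The statistical content of the two priors is then that the target agrees almost surely with a smooth invariant function and with a smooth $K$-body function. Under Haar measure this describes exactly the class of [1]. We ask: *if the design density is merely bounded, how many dimensions is invariance guaranteed to remove from a $K$-body model?*

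For a known design the answer is $\min\{3,\,9K/(2s+3)\}$. Our contributions, for bounded targets and $2\le K<n$, are:

- **The worst-case rate over known designs.** For $s>3(K-1)/2$ it is $N^{-(2s+3)/(2s+3+3K)}$. For smaller $s$ it is the Haar rate up to logarithms. The upper bounds tolerate approximate priors (Theorem 1).
- **One design on which additivity fails.** For $s>3(K-1)/2$, deleting a set of arbitrarily small measure changes the exponent of the combined class and preserves the other three rates of [1] (Theorem 2).
- **Unknown designs.** When $n\ge K+1+4s/3$, invariance gives no worst-case improvement in rate. When $s>3(n-1)/2$, the worst-case rate is the same as for known designs (Theorem 3).
- **Independent bodies.** For $s>3(n-1)/2$, the Haar rate is attainable under every known product design of bounded density, whatever its support (Theorem 4).

## 2 Related Work

**Invariance and interaction order.** The closest work is [1]. It combines the gain from invariance, quantified by Tahmasebi and Jegelka [3], with dimension reduction for interaction models, which Stone [4] established for densities bounded above and below. Lawrence et al. [2] show that augmentation can hurt linear ridge regression under non-invariant inputs. Their results concern particular procedures, whereas our lower bounds apply to all estimators. We know of no earlier minimax rate for the two priors imposed almost surely under a general design of bounded density.

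**Multi-view learning.** The two priors act as two views of one target. Blum and Mitchell [5] describe compatible classifiers through the components of a bipartite graph, and our lower-bound designs follow this picture. Kakade and Foster [6] bound variance by a sum of squared canonical correlations. Our task is to control such correlations from a density bound alone. The $K$-body view is itself a sum of subspaces, which may be nearly dependent. It is known in other models that information about the design can change rates [7].

**Techniques.** Lemma 10 is a stable form of the trace argument used to bound the rank of design matrices [8]. Lemma 9 adapts the usual pruning of low-degree vertices in a graph. We choose cubes according to their mass in the manner of Birman and Solomyak [9], and pass from widths to entropy as in Carl [10].

## 3 Theory

### 3.1 Setup

**Observation model.** Let $G=\mathrm{SO}(3)$, and write $|E|$ for normalized Haar measure on any power of $G$. Fix $2\le K<n$, positive $s,R,B,\sigma$, and $A>1$. Let $\mathcal P_A$ be the set of laws on $G^n$ with Haar density at most $A$. We observe $N$ independent pairs
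$$X_i\sim P,\qquad Y_i=f(X_i)+\xi_i,$$
with independent noise $\xi_i\sim\mathcal N(0,\sigma^2)$. Write $\|\cdot\|_P$ and $\operatorname{dist}_P$ for the norm and distance in $L^2(P)$. Implicit constants depend only on the fixed parameters, and rates are stated for all sufficiently large $N$.

**Function classes.** As in [1], $\mathcal F_0$ is the ball of radius $R$ in $H^s(G^n)$. Its subset $\mathcal F_K$ consists of the sums of functions of at most $K$ bodies. Its subset $\mathcal F_{\rm inv}$ consists of the functions unchanged by $(g_j)_j\mapsto(hg_j)_j$ for all $h\in G$. Define
$$\mathcal F(P)=\{f:\ |f|\le B,\ \ f=f_1=f_2\ \ P\text{-a.s. for some }f_1\in\mathcal F_K,\ f_2\in\mathcal F_{\rm inv}\}.$$
For Haar measure this is the class $\mathcal F_{K,\rm inv}$ of [1], with the bound $B$ imposed. If $s>3K/2$ and $B$ is large, Sobolev embedding makes that bound redundant.

**Risks.** The minimax risks for known and unknown designs are
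$$\mathcal R_N(P)=\inf_{\hat f}\sup_{f\in\mathcal F(P)}\mathbb E\|\hat f-f\|_P^2,\qquad 
\mathcal R_N^{\rm unk}=\inf_{\hat f}\sup_{P\in\mathcal P_A}\sup_{f\in\mathcal F(P)}\mathbb E\|\hat f-f\|_P^2 .$$
A risk has *effective dimension* $D$ if it equals $N^{-2s/(2s+D)+o(1)}$. Put
$$D_*=\max\Big\{3(K-1),\frac{6sK}{2s+3}\Big\},\qquad r_N=N^{-2s/(2s+D_*)}.$$
Let $\mathcal I$ be the space of all invariant functions in $L^2(P)$, smooth or not. We measure violation of the priors by
$$\Delta_P(f)=\operatorname{dist}_P(f,\mathcal F_K)+\operatorname{dist}_P(f,\mathcal I).$$

**Table 1.** Worst-case effective dimension when both priors hold.

| Designs | Condition | Effective dimension | Source |
|---|---|---|---|
| Haar | $s>3(K-1)/2$ | $3(K-1)$ | [1] |
| Products in $\mathcal P_A$, known | $s>3(n-1)/2$ | $3(K-1)$ | Theorem 4 |
| $\mathcal P_A$, known | $s\le3(K-1)/2$ | $3(K-1)$ | Theorem 1 |
| $\mathcal P_A$, known | $s>3(K-1)/2$ | $3K-\frac{9K}{2s+3}$ | Theorem 1 |
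| $\mathcal P_A$, unknown | $s>3(n-1)/2$ | $3K-\frac{9K}{2s+3}$ | Theorem 3 |
| $\mathcal P_A$, unknown | $n\ge K+1+4s/3$ | $3K$ | Theorem 3 |

### 3.2 Minimax rates for known designs

Let $\kappa=0$ if $s>3(K-1)/2$, and $\kappa=8$ otherwise.

**Theorem 1 (Worst-case rate).** *For every $s>0$,*
$$r_N\ \lesssim\ \sup_{P\in\mathcal P_A}\mathcal R_N(P)\ \lesssim\ r_N(\log N)^\kappa .$$
*Moreover, each $P\in\mathcal P_A$ admits an estimator such that, for every measurable $f$ with $|f|\le B$,*
$$\mathbb E\|\hat f-f\|_P^2\lesssim\Delta_P(f)^2+r_N(\log N)^\kappa. \tag{1}$$

**Proof sketch. Lower bound.** Over a small region of relative orientations, the design ties the absolute orientation of one body to a relative orientation, at resolution $\delta$. Absolute information then becomes invariant information. This frees $\delta^{-3K}$ parameters on a set of probability about $\delta^3$ (Appendix C).

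**Upper bound.** We split an arbitrary design into shells. A shell of mass $O(t)$ has mass at least $t$ on almost every orbit and coordinate fiber that it charges. At resolution $\delta$, its squared approximation error is $O(t\delta^{2s})$. A trace bound shows that only $O(\delta^{-3K}\min\{1,\delta^3/t\})$ directions in the $K$-body approximation space are nearly invariant. The worst shell has either $t\asymp1$ or $t\asymp\delta^3$, and these give the two terms in $D_*$ (Appendix B).

### 3.3 Failure of the additive decomposition

The design in the lower bound of Theorem 1 may depend on $N$. One design serves for all $N$ at a logarithmic cost.

**Theorem 2 (A non-additive design).** *Let $s>3(K-1)/2$ and $0<\eta<1$. There is a connected open set $\Omega\subset G^n$ with $|\Omega|\ge1-\eta$ whose uniform law $P$ satisfies*
$$r_N/(\log N)^2\lesssim\mathcal R_N(P)\lesssim r_N .$$
*Under the same $P$, the classes $\mathcal F_0,\mathcal F_{\rm inv},\mathcal F_K$, restricted to $|f|\le B$, have minimax rates $N^{-2s/(2s+D)}$ with $D=3n,\ 3(n-1),\ 3K$ respectively.*

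On this design the dimension formula acquires an interaction term:
$$3n-D_*=\underbrace{3}_{\text{invariance}}+\underbrace{3(n-K)}_{\text{body-order}}-\underbrace{\Big(3-\frac{9K}{2s+3}\Big)}_{\text{interaction}}.$$
The interaction is positive throughout the stated range. As $s\to\infty$ it cancels the whole contribution of invariance.

### 3.4 Unknown designs and independent bodies

**Theorem 3 (Unknown design).**

*(a) If $n\ge K+1+4s/3$, then $\mathcal R_N^{\rm unk}\asymp N^{-2s/(2s+3K)}$.*

*(b) If $s>3(n-1)/2$, then $\mathcal R_N^{\rm unk}\asymp r_N$.*

In (a), the sample rarely visits an orbit cell twice, so it does not reveal which values of the $K$-body function invariance forces to agree. For fixed $s$ and $K$, this case covers all large $n$. The proof is in Appendix D.

**Theorem 4 (Independent bodies).** *If $s>3(n-1)/2$, the supremum of $\mathcal R_N(P)$ over product measures $P\in\mathcal P_A$ is of order $N^{-2s/(2s+3(K-1))}$.*

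The marginal densities may differ and may vanish on arbitrary measurable sets. In this smoothness range, the loss in Theorem 2 therefore requires dependence among the bodies. The proof is in Appendix E.

## 4 Discussion and Conclusion

**Main takeaway.** The value of combining the two priors depends on the design. Under a density bound, a known design retains at least $\min\{3,9K/(2s+3)\}$ of the three dimensions, and no larger amount can be guaranteed. With an unknown design and many bodies, all three can be lost.

**Limitations.** Our lower bounds use the fact that $f_1$ and $f_2$ need only agree almost surely. If a single bounded target is assumed to satisfy both priors on all of $G^n$, Lemmas 5 and 6 give the Haar upper bound throughout $\mathcal P_A$. Nothing here contradicts [1]. Exact zeros of the density are not needed for the sharpness of (1) (Remark 12).

We do not determine $\mathcal R_N^{\rm unk}$ for $3(n-K-1)/4<s\le3(n-1)/2$. The logarithmic factors are not optimized, constants depend on $n$, and the estimators are not claimed to be computationally efficient.

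## A Notation and Background

**Components and coordinates.** Grouping ANOVA components writes each $f_1\in\mathcal F_K$ as $\sum_{|S|=K}f_S$, with $\|f_S\|_{H^s(G^S)}\le R$ [1, Proposition 10]. Put
$$w=(g_1^{-1}g_j)_{2\le j\le K},\qquad z=(g_1^{-1}g_j)_{K<j\le n}.$$
The map to $(g_1,w,z)$ is a Haar-preserving diffeomorphism. Functions of $(g_1,w)$ have body-order at most $K$. The invariant functions are the functions of $(w,z)$, and members of $\mathcal F_{\rm inv}$ have $H^s(G^{n-1})$ norm at most $R$ in these coordinates [1, Theorem 20].

**Cells.** The exponential map of $G$ is a local diffeomorphism on the open ball of radius $2\pi$, which contains $[-\pi,\pi]^3$. Pullback is therefore bounded from $H^s(G^m)$ to $H^s([-\pi,\pi]^{3m})$. Fix a Borel logarithm with $|\log g|\le\pi$. Under Haar measure, $\log g$ has a bounded density.

Divide $[-\pi,\pi]^{3m}$ into $2^{3mi}$ congruent cubes. Their preimages under $\log$ are the *cells of level $i$*, and "polynomial" will mean polynomial in these coordinates. In $G$, a level-$i$ cell has diameter $O(2^{-i})$ and measure $O(8^{-i})$. A ball of radius $O(2^{-i})$ meets $O(1)$ such cells, because finitely many sets on which $\exp$ is bi-Lipschitz cover the cube.

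Let $T_i$ be the Lebesgue $L^2$ projection onto piecewise polynomials of degree at most $\lfloor s\rfloor$ on the level-$i$ cubes. Set $T_{-1}=0$ and $F^{[i]}=T_iF-T_{i-1}F$. Standard polynomial approximation [9, 11] and equivalence of norms on polynomials give, for $\|F\|_{H^s(G^m)}\le R$ and each level-$i$ cube $c$,
$$F=\sum_{i\ge0}F^{[i]}\ \text{ in }L^2,\qquad \|F^{[i]}\|_{L^2}\lesssim2^{-is},\qquad \sup_c|F^{[i]}|^2\lesssim2^{3mi}\|F^{[i]}\|_{L^2(c)}^2. \tag{2}$$
If $s>3m/2$, then $F$ is continuous and $T_iF\to F$ uniformly. Summing (2) over the levels above $i$, by the triangle inequality in $\ell^2$, gives
$$\sum_{c\text{ of level }i}2^{-3mi}\sup_c|F-T_iF|^2\lesssim2^{-2is}. \tag{3}$$

**Lemma 5 (Sobolev entropy [9]).** *A ball of $H^s(G^m)$ has an $\varepsilon$-net in Haar $L^2$ of log-cardinality $O(\varepsilon^{-3m/s})$. If $s>3m/2$, the same holds in the supremum norm.*

The next three lemmas are also standard.

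**Lemma 6 (Least squares).** *Suppose $f$ and all members of a finite set $\mathcal H$ are bounded by a fixed constant. The least-squares estimator over $\mathcal H$ satisfies*
$$\mathbb E\|\hat h-f\|_P^2\lesssim\min_{h\in\mathcal H}\|h-f\|_P^2+N^{-1}\log\#\mathcal H .$$

*Proof.* Put $u=h-f$, $Z_h=\sum_i(u(X_i)^2-2\xi_iu(X_i))$ and $\lambda=1/(4\sigma^2)$. By boundedness,
$$\mathbb Ee^{-\lambda Z_h}=\big(\mathbb Ee^{-\lambda u(X_1)^2/2}\big)^N\le e^{-cN\|u\|_P^2}.$$
Hence $\mathbb E\exp(cN\|\hat h-f\|_P^2-\lambda Z_{\hat h})\le\#\mathcal H$. Apply Jensen's inequality and $\mathbb EZ_{\hat h}\le N\min_h\|h-f\|_P^2$. ∎

**Lemma 7 (Widths to entropy).** *Fix $a>0$ and let $d\ge1$. Let $\mathcal K\subset L^2(P)$ have radius $O(1)$ about zero. Suppose that for each $0\le l\le L$, it lies within $O(2^{-l})$ of a subspace $U_l$ of dimension $O(2^{-a(L-l)}d)$. Then $\mathcal K$ has an $O(2^{-L})$-net of log-cardinality $O(d)$.*

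*Proof.* Let $u_l$ be the projection of $f\in\mathcal K$ on $U_l$, with $U_{-1}=\{0\}$. The increment $u_l-u_{l-1}$ lies in a ball of radius $O(2^{-l})$ in $U_l+U_{l-1}$. Cover this ball with mesh $2^{l-2L}$. Sums of the chosen centers form an $O(2^{-L})$-net, of log-cardinality $\lesssim\sum_l(L-l+1)2^{-a(L-l)}d\lesssim d$. ∎

**Lemma 8 (Assouad [12, Theorem 2.12]).** *Suppose $u_1,\dots,u_L$ have disjoint supports and comparable norms, with $N\|u_l\|_P^2\lesssim1$. Any class containing all sums $\sum_l\pm u_l$ has minimax risk $\gtrsim\sum_l\|u_l\|_P^2$ under $P$.*

## B Upper Bound for Known Designs

### B.1 Decomposing the design

Consider $n+1$ Haar-preserving actions of $G$ on $G^n$. For $j\ge1$, the map $\rho_j^h$ multiplies the $j$th body on the left by $h$. The map $\rho_0^h$ multiplies all bodies by $h$. Define
$$m_jq(x)=\int_Gq(\rho_j^hx)\,dh .$$
A finite measure $Q$ with density $q$ is *$t$-thick* if $m_jq\ge t$ holds $Q$-a.e. for every $0\le j\le n$.

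**Lemma 9 (Pruning).** *Let $Q$ have a bounded density, and let $t>0$. One can delete a Borel set of $Q$-mass at most $(n+1)t$ so that the remaining measure is $t$-thick.*

*Proof.* Start with a Borel density $q_0$ and cycle through $j=0,\dots,n$ indefinitely. At step $l$, with current direction $j$, set
$$Z_l=\{0<m_jq_l<t\},\qquad q_{l+1}=q_l\mathbf 1_{Z_l^c}.$$
The set $Z_l$ is $\rho_j$-invariant, so the deleted mass is $\int_{Z_l}m_jq_l\le t|Z_l|$. After this step the $j$th average vanishes on $Z_l$. The sets $Z_l$ belonging to one direction are therefore disjoint, and the total deleted mass is at most $(n+1)t$.

Let $q_\infty$ be the decreasing limit. If $m_jq_\infty(x)>0$, then $m_jq_l(x)\ge t$ at every step in direction $j$. Dominated convergence gives $m_jq_\infty(x)\ge t$. Finally, $q_\infty$ has integral zero over the $\rho_j$-invariant set $\{m_jq_\infty=0\}$. ∎

Apply Lemma 9 to $P$ with $t=1$, then to the deleted part with $t=1/8$, and so on. This partitions $G^n$, up to a $P$-null set, into *shells* $\Theta_0,\Theta_1,\dots$. The restrictions $Q_k=P|_{\Theta_k}$ satisfy
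$$Q_k(G^n)\le8(n+1)8^{-k},\qquad Q_k\text{ is }8^{-k}\text{-thick}. \tag{4}$$

### B.2 Counting nearly invariant directions

**Lemma 10 (Stable rank bound).** *Let $(V_S)$ be $M$ finite-dimensional subspaces of a Hilbert space, with orthonormal bases $\mathcal B_S$ and projections $\Pi_S$. Let $\Pi$ be the projection on a closed subspace $\mathcal J$. Put*
$$\omega=\sum_S\sum_{\phi\in\mathcal B_S}\Big(\|\Pi\phi\|^2+\sum_{S'\ne S}\|\Pi_{S'}\phi\|^2\Big).$$
*There is a subspace $U\subset\sum_SV_S$ with $\dim U\le8M\omega$ such that*
$$\operatorname{dist}(v,U)\le\sqrt{2M}\operatorname{dist}(v,\mathcal J)\qquad\text{for all }v\in\textstyle\sum_SV_S .$$

*Proof.* Let $\Phi$ be the summation map on the external direct sum $\bigoplus_SV_S$, so that $\|\Phi\|^2\le M$. Consider the positive semidefinite operator $\Gamma=\Phi^*(I-\Pi)\Phi$. The diagonal blocks of $\Phi^*\Phi$ are identities, so
$$\|\Gamma-I\|_{\rm HS}^2\le2\|\Phi^*\Phi-I\|_{\rm HS}^2+2M\|\Pi\Phi\|_{\rm HS}^2\le2M\omega .$$
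Thus $\Gamma$ has at most $8M\omega$ eigenvalues below $1/2$. Let $Z$ be the span of their eigenvectors and set $U=\Phi Z$. If $v=\Phi a$ and $a'$ is the component of $a$ orthogonal to $Z$, then
$$\operatorname{dist}(v,U)^2\le M\|a'\|^2\le2M\langle\Gamma a,a\rangle=2M\|(I-\Pi)v\|^2.\qquad∎$$

Thickness controls $\omega$ as follows. Let $Q$ be $t$-thick with density $q\le A$. The orthogonal projection in $L^2(Q)$ on the $\rho_j$-invariant functions is $E_j\phi=m_j(q\phi)/m_jq$.

Suppose $\|\phi\|_Q=1$ and $\phi$ is supported where $(g_j)_{j\in S}$ lies in one level-$i$ cell $c$. For $j\in S\cup\{0\}$, the set of $h$ that move a given point into $c$ under $\rho_j^h$ has measure $O(8^{-i})$. Hence $E_j\mathbf 1_c\lesssim8^{-i}/t$ holds $Q$-a.e. Since $(E_j\phi)^2\le E_j\mathbf 1_c\cdot E_j(\phi^2)$, we get
$$\|E_j\phi\|_Q^2\lesssim\min\{1,8^{-i}/t\}\qquad(j\in S\cup\{0\}). \tag{5}$$
If $S'\neq S$ are $K$-sets, choose $j\in S\setminus S'$. Every function of the bodies in $S'$ is $\rho_j$-invariant. The bound (5) therefore also holds for the projection of $\phi$ on any space of such functions.

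### B.3 The approximating space

**Proposition 11 (Width bound).** *For each $P\in\mathcal P_A$ and $0<\varepsilon\le1$, there is a subspace $U\subset L^2(P)$ such that*
$$\dim U\lesssim\varepsilon^{-D_*/s}\log^\kappa(2/\varepsilon),\qquad \operatorname{dist}_P(f,U)\lesssim\varepsilon+\Delta_P(f)\quad\text{for all }f\in L^2(P).$$

*Proof.* **Step 1: Thresholds.** We distinguish two cases.

- *Case I: $2s>3(K-1)$.* Choose an integer $i_0\ge0$ with $\varepsilon^2\asymp2^{-i_0(2s+3)}$. For $i,k\ge0$ put $\varepsilon_{ik}=\varepsilon\,2^{-b(|i-i_0|+|k-i_0|)}$, where $b\in(0,s)$ is fixed in Step 4.
- *Case II: $2s\le3(K-1)$.* Choose an integer $i_0\ge0$ with $\varepsilon\asymp2^{-i_0s}$. Use only the levels $i\le i_0$, and put $\varepsilon_{ik}=\varepsilon(i_0+1)^{-1}(k+1)^{-2}$.

In both cases $\sum_{i,k}\varepsilon_{ik}\lesssim\varepsilon$.

For a $K$-set $S$, call a level-$i$ cell $c$ of $G^S$ *active for shell $k$* if its marginal mass satisfies
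$$2^{i(3K-2s)}Q_k(c)>\varepsilon_{ik}^2 .$$
In Case II no cell above level $i_0$ is active. In Case I each shell has finitely many active cells, because $Q_k(c)\lesssim2^{-3Ki}$ and $b<s$. By (4), the number $n_{ik}$ of active level-$i$ cells, counted over all $S$, satisfies
$$n_{ik}\lesssim2^{3Ki}\min\{1,\ 8^{-k}2^{-2si}\varepsilon_{ik}^{-2}\}. \tag{6}$$

**Step 2: Approximation.** Given $f_1=\sum_Sf_S\in\mathcal F_K$, define
$$v_{S,k}=\sum_i\ \sum_{\substack{c\text{ of level }i\\ \text{active for shell }k}}f_S^{[i]}\mathbf 1_c,\qquad v=\sum_k\mathbf 1_{\Theta_k}\sum_Sv_{S,k}.$$
By (2), the omitted part of $f_S^{[i]}$ has squared $L^2(Q_k)$ norm at most a constant times
$$\sum_{c\text{ inactive}}Q_k(c)2^{3Ki}\|f_S^{[i]}\|_{L^2(c)}^2\le\varepsilon_{ik}^22^{2si}\|f_S^{[i]}\|_{L^2}^2\lesssim\varepsilon_{ik}^2 .$$
In Case II, the levels above $i_0$ contribute $O(2^{-i_0s})$ in $L^2(P)$, by (2) and the density bound. The triangle inequality now gives $\|f_1-v\|_P\lesssim\varepsilon$.

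**Step 3: Using invariance.** From each active cell, remove all cells of higher level that are active for the same $S$ and $k$. The resulting pieces are disjoint. The function $v_{S,k}$ is a polynomial on each piece and vanishes outside their union.

Let $V_{S,k}\subset L^2(Q_k)$ be the space of all such piecewise polynomials of degree at most $\lfloor s\rfloor$. It does not depend on $f_1$. Orthonormalizing on each piece gives a basis with $O(1)$ elements per active cell, each supported in that cell.

Apply Lemma 10 in $L^2(Q_k)$ with $\Pi=E_0$. By (4) and (5), the resulting space $U_k$ satisfies
$$\dim U_k\lesssim\sum_in_{ik}\min\{1,8^{k-i}\}. \tag{7}$$
Let $U=\bigoplus_k\mathbf 1_{\Theta_k}U_k$, which Step 4 shows to be finite-dimensional. For any $f_2\in\mathcal I$, summing the squared distance bounds over the shells gives $\operatorname{dist}_P(v,U)\lesssim\|v-f_2\|_P$. Hence
$$\operatorname{dist}_P(f,U)\lesssim\varepsilon+\|f-f_1\|_P+\|f-f_2\|_P .$$
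Taking the infimum over $f_1$ and $f_2$ gives the distance claim.

**Step 4: Dimension in Case I.** Write $x=i-i_0$ and $y=k-i_0$. By (6) and (7),
$$\dim U\lesssim2^{3Ki_0}\sum_{x,y\in\mathbb Z}2^{\theta(x,y)+2b(|x|+|y|)},$$
where
$$\theta(x,y)=3Kx+\min\{0,-3y-2sx\}+\min\{0,3y-3x\}.$$
The function $\theta$ is continuous and positively homogeneous. It is negative away from the origin:

- if $x<0$, then $\theta\le3Kx<0$;
- if $x>0$, then $\theta\le(3K-3-2s)x<0$;
- if $x=0$, then $\theta=-3|y|$.

Thus $\theta\le-c(|x|+|y|)$ for some $c>0$. Choose $2b<c$. The series converges, and $\dim U\lesssim2^{3Ki_0}\asymp\varepsilon^{-6K/(2s+3)}=\varepsilon^{-D_*/s}$.

**Step 5: Dimension in Case II.** The second term of the minimum in (6) gives
$$\dim U\lesssim\sum_{i\le i_0}\sum_{k\ge0}2^{i(3K-3-2s)}\varepsilon_{ik}^{-2}\min\{1,8^{i-k}\}\lesssim(i_0+1)^8\,2^{3(K-1)i_0}.$$
This is the stated bound. ∎

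**Proof of the upper bounds in Theorem 1.** Choose $L$ with $4^{-L}\asymp r_N$. By Proposition 11 and Lemma 7, for each $l\le L$ the set $\{f:|f|\le B,\ \Delta_P(f)\le2^{-l}\}$ has an $O(2^{-l})$-net of log-cardinality $O(2^{lD_*/s}(l+1)^\kappa)$.

Let $\mathcal H$ be the union of these nets, clipped to $[-B,B]$, together with the zero function. Every $f$ with $|f|\le B$ lies within $O(2^{-L}+\Delta_P(f))$ of $\mathcal H$. Also $\log\#\mathcal H\lesssim Nr_N(\log N)^\kappa$. Lemma 6 gives (1), and $\Delta_P$ vanishes on $\mathcal F(P)$. ∎

## C Lower Bounds for Known Designs

**Bumps.** A system of *$\delta$-bumps* on $G^m$ consists of translates, with disjoint supports, of one smooth function $\chi:G^m\to[0,1]$. This function is supported in a ball of radius $\delta$, and its derivatives of order $l$ are $O(\delta^{-l})$. It equals $1$ on an open ball of radius $\delta/2$, its *plateau* $[\chi]$. A fixed nonempty open set holds $\asymp\delta^{-3m}$ bumps.

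Below we use signed sums of disjointly supported products of bumps in the coordinates $(g_1,w,z)$. Their derivatives of order $l$ are $O(\delta^{-l})$, so by interpolation their $H^s$ norms are $O(\delta^{-s})$. After multiplication by $\tau=c_0\delta^s$, with $c_0$ small, they lie in $\mathcal F_0$ and are bounded by $B$.

**Proof of the lower bound in Theorem 1.** Fix a ball $W\subset G^{K-1}$ with $0<|W|\le1-1/A$. Take $\asymp\delta^{-3(K-1)}$ bumps $\psi_\beta$ in $W$ and $\asymp\delta^{-3}$ bumps $\chi_\alpha$ in $G$.

Under Haar measure, apply Lemma 8 to the functions $\tau\psi_\beta(w)$, with $\delta=N^{-1/(2s+3(K-1))}$. This gives the bound $N^{-2s/(2s+3(K-1))}$ of [1].

For the other term in $D_*$, write $z_1=g_1^{-1}g_{K+1}$ and set
$$\mathcal E_\delta=\bigcup_\alpha\{g_1\in[\chi_\alpha],\ z_1\in[\chi_\alpha]\},\qquad \Omega=\{w\notin W\}\cup\mathcal E_\delta .$$
The uniform law $P$ on $\Omega$ belongs to $\mathcal P_A$. For signs $a_{\alpha\beta}$, define
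$$f_1=\tau\sum_{\alpha,\beta}a_{\alpha\beta}\chi_\alpha(g_1)\psi_\beta(w),\qquad f_2=\tau\sum_{\alpha,\beta}a_{\alpha\beta}\chi_\alpha(z_1)\psi_\beta(w). \tag{8}$$
Then $f_1\in\mathcal F_K$ and $f_2\in\mathcal F_{\rm inv}$. Both vanish when $w\notin W$, and they agree on $\mathcal E_\delta$. Hence $f_1\in\mathcal F(P)$.

There are $\asymp\delta^{-3K}$ summands. Each has squared $L^2(P)$ norm of order
$$\delta^{2s}\cdot\delta^6\cdot\delta^{3(K-1)}=\delta^{2s+3K+3}.$$
With $\delta=N^{-1/(2s+3K+3)}$, Lemma 8 yields
$$\mathcal R_N(P)\gtrsim\delta^{2s+3}=N^{-(2s+3)/(2s+3+3K)}.\qquad∎$$

**Remark 12 (Positive densities).** Replace this $P$ by its mixture with Haar measure, giving the latter weight $1/N$. Since $1/N\le\delta^3$, the norms of the summands in (8) keep their order. The targets $f_2$ are invariant everywhere and satisfy $\Delta_P(f_2)^2\lesssim1/N$. Thus, for $s>3(K-1)/2$, the remainder in (1) cannot be improved uniformly over strictly positive densities, even for exactly invariant targets.

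**Proof of Theorem 2.** Take a smooth chart of $G^{K-1}$ defined on a neighborhood of $[-2,2]^{3(K-1)}$. Choose it so that the image $W$ of $[0,1]^{3(K-1)}$ has measure at most $\eta$. Let $W_j$ be the image of the slab
$$\{t\in(-2,2)^{3(K-1)}:\ 1/(j+1)<t_1<1/j\}.$$
With $\delta_j=2^{-j}$, define
$$\Omega=\{w\notin W\}\ \cup\ \bigcup_{j\ge1}\big(\{w\in W_j\}\cap\mathcal E_{\delta_j}\big).$$
This set is open and has measure at least $1-\eta$. The set $\{w\notin W\}$ is connected. Each set $\{w\in W_j,\ g_1\in[\chi_\alpha],\ z_1\in[\chi_\alpha]\}$ is connected and meets it. Hence $\Omega$ is connected.

Given $N$, choose $j$ with $\delta_j\asymp N^{-1/(2s+3K+3)}$. The set $W\cap W_j$ holds $\gtrsim j^{-2}\delta_j^{-3(K-1)}$ bumps of scale $\delta_j$. Use these in (8). The slabs are disjoint, so again $f_1=f_2$ on $\Omega$. Lemma 8 gives
$$\mathcal R_N(P)\gtrsim j^{-2}\delta_j^{2s+3}\asymp r_N/(\log N)^2 .$$
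Theorem 1 with $A=1/(1-\eta)$ gives the upper bound.

For $\mathcal F_0,\mathcal F_{\rm inv},\mathcal F_K$, the upper bounds follow from Lemmas 5 and 6, using clipped nets and the density bound. For the lower bounds, apply Lemma 8 to bumps in $(g_1,w,z)$, $(w,z)$ and $(g_1,w)$ respectively. Confine $w$ to a ball disjoint from $W$, where the density of $P$ is constant, and take $\delta=N^{-1/(2s+D)}$. ∎

## D Unknown Designs

### D.1 Proof of Theorem 3(a)

A clipped Haar-$L^2$ net of $\mathcal F_K$ serves for all $P\in\mathcal P_A$ at once. Lemmas 5 and 6 therefore give the upper bound.

**Step 1: A family of designs.** Keep $W,\chi_\alpha,\psi_\beta$ and $f_1$ from the proof of the lower bound in Theorem 1. Take $\asymp\delta^{-3(n-K)}$ bumps on $G^{n-K}$, arranged in pairs $\zeta_{\gamma,+},\zeta_{\gamma,-}$. For further signs $b_{\beta\gamma}$, put
$$f_2=\tau\sum_{\beta,\gamma}b_{\beta\gamma}\psi_\beta(w)\big(\zeta_{\gamma,+}(z)-\zeta_{\gamma,-}(z)\big),$$
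$$\Omega_{a,b}=\{w\notin W\}\cup\bigcup_{\alpha,\beta,\gamma}[\chi_\alpha]\times[\psi_\beta]\times[\zeta_{\gamma,\,a_{\alpha\beta}b_{\beta\gamma}}].$$
On the box indexed by $(\alpha,\beta,\gamma)$, both $f_1$ and $f_2$ equal $\tau a_{\alpha\beta}$. Thus the uniform law $P_{a,b}$ on $\Omega_{a,b}$ lies in $\mathcal P_A$, and $f_1\in\mathcal F(P_{a,b})$.

Draw all signs independently and uniformly. With a fresh test point $X_0\sim P_{a,b}$, the Bayes risk is $\mathbb E(\hat f(X_0)-f_1(X_0))^2$.

**Step 2: Few collisions.** Label each of $X_0,\dots,X_N$ by the index of its box, or by $0$ if $w\notin W$. All boxes have the same probability, which is of order $\delta^{3n}$ and does not depend on the signs. The labels are therefore i.i.d. and independent of the signs.

The test point has a nonzero label with probability $\gtrsim1$. Condition on this label being $(\alpha,\beta,\gamma_0)$, and consider two events:

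1. There are no $\gamma$ and $\alpha'\ne\alpha$ such that both $(\alpha,\beta,\gamma)$ and $(\alpha',\beta,\gamma)$ occur among the $N+1$ labels.
2. At most $\tau^{-2}$ training labels begin with $(\alpha,\beta)$.

By a union bound, the first fails with probability $O(N\delta^{3(n-1)}+N^2\delta^{3(n+K-1)})$. By Markov's inequality, the second fails with probability $O(N\delta^{2s+3K})$.

The hypothesis on $n$ gives $3(n-1)\ge2s+3K$ and $3(n+K-1)\ge2(2s+3K)$. Take $\delta=cN^{-1/(2s+3K)}$ with $c$ small. Both events then hold with probability at least $1/2$.

**Step 3: Flipping signs.** Fix labels for which both events hold. Flip $a_{\alpha\beta}$, and flip $b_{\beta\gamma}$ for each $\gamma$ such that $(\alpha,\beta,\gamma)$ occurs. This is an involution of the set of sign vectors.

By the first event, every occupied box is unchanged, and so is the conditional law of $X_0,\dots,X_N$. By the second, at most $\tau^{-2}$ response means change, each by $2\tau$. The two conditional laws of the data and $X_0$ thus have Kullback–Leibler divergence at most $2/\sigma^2$. Their overlap $\int\min(dP_0,dP_1)$ is at least $\frac12e^{-2/\sigma^2}$ [12, Lemma 2.6].

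The flip changes $f_1(X_0)$ by $2\tau$. Averaging over the pairs of sign vectors, every estimator has Bayes risk $\gtrsim\tau^2\asymp N^{-2s/(2s+3K)}$. ∎

### D.2 Proof of Theorem 3(b)

The lower bound follows from Theorem 1. For the upper bound we may use two independent samples of size $N$. Let $P_N$ and $\|\cdot\|_N$ be the empirical measure and norm of the first, and put $\eta_N=\sqrt{\log N/N}=o(\sqrt{r_N})$. Since $s>3(n-1)/2\ge3K/2$, all members of $\mathcal F_K\cup\mathcal F_{\rm inv}$ are continuous and uniformly bounded.

**Step 1: Comparing norms.** Let $\mathcal D$ be the set of differences $h-h'$ with $h\in\mathcal F_K$ and $h'\in\mathcal F_K\cup\mathcal F_{\rm inv}$. We claim that, with probability at least $1-1/N$,
$$\|u\|_P\lesssim\|u\|_N+\eta_N\quad\text{and}\quad\|u\|_N\lesssim\|u\|_P+\eta_N\qquad\text{for all }u\in\mathcal D. \tag{9}$$
Let $B'$ bound $\mathcal D$ and put $e_l=B'2^{-l}$ for $l\ge0$. By Lemma 5, $\mathcal D$ has a supremum-norm $e_l$-net $\mathcal V_l$ of log-cardinality $O(2^{al})$, where $a=3(n-1)/s<2$.

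For any event $E$, Bernstein's inequality gives $|P_N(E)-P(E)|\le P(E)/2+Ct/N$ with probability at least $1-2e^{-t}$. Apply this to $E=\{|v|>2e_l\}$ for all $l$ and $v\in\mathcal V_l$, with $t=\log\#\mathcal V_l+l+\log(4N)$. Outside probability $1/N$, for all $u\in\mathcal D$ and all $l$,
$$P(|u|>3e_l)\lesssim P_N(|u|>e_l)+(2^{al}+\log N)/N,$$
and likewise with $P$ and $P_N$ exchanged. Multiplying by $e_l^2$ and summing over $l$ proves (9).

**Step 2: Screening.** Fix finite supremum-norm $\eta_N$-nets $\mathcal N_1\subset\mathcal F_K$ and $\mathcal N_2\subset\mathcal F_{\rm inv}$. Retain $h\in\mathcal N_1$ if $\|h-h'\|_N\le2\eta_N$ for some $h'\in\mathcal N_2$. Almost surely, the net point nearest to the true $f_1$ is retained.

On the event (9), every retained $h$ has $\Delta_P(h)\lesssim\eta_N$. By Proposition 11 and Lemma 7, the retained set is covered by $e^{O(Nr_N)}$ balls of $L^2(P)$ radius $O(\sqrt{r_N})$. By (9), two retained functions in one ball have empirical distance at most $C_1\sqrt{r_N}$, where $C_1$ does not depend on $P$.

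**Step 3: Selection.** Let $\mathcal H$ be a maximal set of retained functions whose pairwise empirical distances exceed $C_1\sqrt{r_N}$. Its construction does not use $P$. On the event (9), we have $\log\#\mathcal H\lesssim Nr_N$ and $\operatorname{dist}_P(f,\mathcal H)\lesssim\sqrt{r_N}$.

By Lemma 6, least squares over $\mathcal H$ on the second sample then has conditional risk $O(r_N)$. The loss is bounded, so failure of (9) adds only $O(1/N)$. ∎

## E Product Designs

**Proof of Theorem 4.** The Haar design gives the lower bound (Appendix C). Now let $P=\bigotimes_j\nu_j\in\mathcal P_A$, and let $\Lambda_j$ be the closed support of $\nu_j$. For $f\in\mathcal F(P)$ the representatives $f_1,f_2$ are continuous, so they agree on all of $\prod_j\Lambda_j$. We may therefore apply Lemma 10 to a more regular measure on that set. Fix a level $i$ and put $\delta=2^{-i}$.

**Step 1: Reweighting.** Each $\nu_j$ has density at most $A$, so $\asymp\delta^{-3}$ cells meet $\Lambda_j$. For each such cell $c$, let $u_1,\dots,u_d$ be a basis of the polynomials of degree at most $\lfloor s\rfloor$ restricted to $c\cap\Lambda_j$. Choose $x_1,\dots,x_d\in c\cap\Lambda_j$ at which $|\det(u_a(x_b))|$ is at least half its supremum. By Cramer's rule, every such polynomial satisfies
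$$\sup_{c\cap\Lambda_j}|u|\le2\sum_b|u(x_b)| .$$
Let $\nu_j'$ give equal mass to these cells, spread uniformly over the chosen points. Set $Q=\bigotimes_j\nu_j'$.

Each atom of $\nu_j'$ has mass $\asymp\delta^3$, and each ball of radius $O(\delta)$ has mass $O(\delta^3)$. Since $\nu_j(c)\lesssim\delta^3$, piecewise polynomials satisfy $\|u\|_{\nu_j}\lesssim\|u\|_{\nu_j'}$. Applying this in each variable gives
$$\|u\|_P\lesssim\|u\|_Q \tag{10}$$
on the tensor product of the $n$ one-body spaces of piecewise polynomials.

**Step 2: Overlaps.** Let $V_S$ be the tensor product of the one-body spaces for $j\in S$. It has an $L^2(Q)$-orthonormal basis with $O(1)$ elements $\phi$ supported in each cell of $G^S$. These satisfy $\phi^2\lesssim\delta^{-3K}$ $Q$-a.e.

For $S'\neq S$, integrating out a body in $S\setminus S'$ and using Cauchy–Schwarz gives $\|\Pi_{S'}\phi\|_Q^2\lesssim\delta^3$. These terms contribute $O(\delta^{-3(K-1)})$ to $\omega$.

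Let $\mathcal J$ be the space of level-$i$ piecewise polynomials of degree at most $\lfloor s\rfloor$ in $(w,z)$. It has an orthonormal basis of $O(\delta^{-3(n-1)})$ functions $\psi$, each supported on a set $e$ where $(w,z)$ lies in one cell. Conditioning on $g_1$ shows that $Q(e)\lesssim\delta^{3(n-1)}$.

If $\phi$ is supported in the cell $c$, then on $c\cap e$ every body is confined to a ball of radius $O(\delta)$. Hence $Q(c\cap e)\lesssim\delta^{3n}$, and
$$\langle\phi,\psi\rangle_Q^2\le\int_{c\cap e}\phi^2\,dQ\int_c\psi^2\,dQ\lesssim\delta^{3(n-K)}\int_c\psi^2\,dQ .$$
Summing over $\phi$ and then over $\psi$ gives $O(\delta^{-3(K-1)})$. Lemma 10 therefore supplies a space $U\subset\sum_SV_S$ of dimension $O(\delta^{-3(K-1)})$.

**Step 3: Approximation.** Put $v=\sum_ST_if_S$. By (3) and the cell-mass bounds above,
$$\|f_1-v\|_P+\|f_1-v\|_Q+\operatorname{dist}_Q(f_2,\mathcal J)\lesssim\delta^s .$$
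Since $f_1=f_2$ $Q$-a.s., Lemma 10 gives $\operatorname{dist}_Q(v,U)\lesssim\delta^s$. By (10), $\operatorname{dist}_P(f,U)\lesssim\delta^s$.

This holds at every level. By Lemma 7, $\mathcal F(P)$ has $\varepsilon$-nets of log-cardinality $O(\varepsilon^{-3(K-1)/s})$. Clip such a net and apply Lemma 6 with $\varepsilon^2=N^{-2s/(2s+3(K-1))}$. ∎
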